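\documentclass[journal,12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Jj}{\mathcal{J}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newtheorem{mythe}{Theorem}
\newtheorem{mylem}{Lemma}
\newtheorem{mypro}{Proposition}

\begin{document}
\title{The Price of Instantaneous Reciprocity in Network Resource Sharing Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the efficiency of resource sharing between $N$ operators under
instantaneous reciprocity, with equal private shares as the default. Rates are
concave, homogeneous and non-increasing in interference, as with $\alpha$-fair
scheduling. We prove that reciprocity alone reduces the optimal geometric mean
rate by a factor of at most $e$, and that the bidding game of Hailu \emph{et al.}
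has a Nash equilibrium within a factor $H_N=1+\dots+1/N$ of the unconstrained
optimum. Both factors are asymptotically optimal. Dominant strategies cost a
polynomial factor. Every individually rational, reciprocal, possibly randomized
protocol that is truthful for all positive linear rate functions has an instance
where it multiplies the default rates by $O(\log N)$ on average, although all of
them could be multiplied by $\Omega(N^{1/3})$. For protocols that also resist
collusion by pairs, the latter factor becomes $N/3$.
\end{abstract}

\section{Introduction}
Operators that share spectrum without payments need another reason to let
competitors into their bands. One such reason is the prospect of future reward or
punishment, as in the repeated games of~\cite{Etkin,Teng} and the exchange of
favors in~\cite{Singh}. Another is \emph{instantaneous reciprocity}, where favors
balance within each sharing period. When the only question is how much spectrum
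all operators should use in common, this leads to a protocol with dominant
strategies~\cite{Hailu14}.

Hailu, Freij-Hollanti, Dowhuszko and Tirkkonen~\cite{Hailu16} extended
instantaneous reciprocity to simultaneous agreements between arbitrary subsets of
$N$ players. They studied existence of equilibria and convergence of greedy
bidding, and obtained dominant strategies for $N=2$. Their simulations came close
to a centralized scheduler for two operators, and left a gap for four. They posed
near Pareto-optimality as an open problem.

In this paper we address that problem for rate functions that are concave,
homogeneous and non-increasing in interference, with equal private shares as the
default. Efficiency may be lost to the reciprocity constraint, to the right of
each player to keep her default, or to private information. We find that the
worst-case losses in geometric mean rate are of three different orders.
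\begin{itemize}
\item Reciprocity alone costs a factor of at most $e$, and no smaller constant is
valid for all $N$ (Theorem~\ref{thm:e}).
\item The game of~\cite{Hailu16} always has an equilibrium within a factor
$H_N\approx\ln N$ of the unconstrained optimum. Asymptotically, no reciprocal
rule that respects the default does better (Theorem~\ref{thm:H}). Greedy bidding,
in contrast, may lose a factor $N/2$.
\item Every reciprocal protocol that respects the default, and has dominant
strategies for all positive linear rate functions, loses a factor
$\Omega(N^{1/3}/\log N)$. The loss is $\Omega(N^{1/2}/\log^{3/2}N)$ if each
agreement must be acceptable to all of its members, and $\Omega(N/\log N)$ if
the protocol resists collusion by pairs (Theorem~\ref{thm:ds}).
\end{itemize}
The third item is our main result. It allows randomization, arbitrary messages
and unlimited computation, and the loss falls on almost all players. Keeping the
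default loses a factor of at most $N$, so the last of its bounds is tight up to
the logarithm. We do not know whether the other two are tight.

For divisible private goods, the partial allocation mechanism~\cite{Cole} is
truthful without money, and gives each agent a fraction $1/e$ of her
proportionally fair value by discarding resources. Theorem~\ref{thm:ds} shows
that voluntary reciprocal sharing has no comparable mechanism. In coalition
formation, deterministic strategy-proof rules are characterized in~\cite{Rodriguez}
under further axioms, including non-bossiness. Randomized rules for hedonic games
can have unbounded utilitarian approximation ratio~\cite{Flammini}. That bound
concerns the surplus over staying alone, in examples where a single agent holds
the optimal surplus. Here the full rates are compared, and a protocol may exclude
a few players and exploit their reports at almost no cost.

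Our main tool is a quota that limits the influence of any two players on their
common agreements. It is a relative of the posted price theorem of Hagerty and
Rogerson~\cite{Hagerty} and of fixed-proportion trading~\cite{BJ}. The
separability argument in its proof follows an idea found in~\cite{Hagerty}, and
in~\cite{BBS} for smooth rules. The proof of Theorem~\ref{thm:e} combines the
Lindahl prices of the Nash welfare optimum~\cite{Fain} with the layers of serial
cost sharing~\cite{Moulin}. Harmonic factors are familiar from equal cost
sharing~\cite{Anshelevich}. For Theorem~\ref{thm:H} we apply the peeling argument
of Chau and Elbassioni~\cite{Chau} to a concave version of the stable fractional
hypergraph matchings of~\cite{Aharoni}; see~\cite{Castera} for a related
stability framework.

The model and the solution concepts are given in Sections~\ref{sec:model}
and~\ref{sec:form}. Sections~\ref{sec:e}, \ref{sec:H} and~\ref{sec:ds} prove the
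three theorems. Section~\ref{sec:app} applies them to operators with
$\alpha$-fair schedulers, and Section~\ref{sec:con} concludes.

\section{System model}
\label{sec:model}
A set $\Nn$ of $N\ge2$ players shares one unit of a resource. A \emph{pattern}
is a vector $\bb\ge0$ with $\sum_S b_S=1$, indexed by the non-empty sets
$S\subseteq\Nn$. The part $b_S$ is used simultaneously by the members of $S$. We
write $\Pp_n$ for the family of sets containing $n$, and $\ev_S$ for the unit
vector of $S$. The default is that of the mutual renting game,
$\bb^0=\frac1N\sum_n\ev_{\{n\}}$.

Player $n$ maximizes a rate $R_n(\bb)\ge0$, which depends only on the coordinates
in $\Pp_n$. We assume that, on the non-negative orthant,
\begin{enumerate}
\item[(A1)] $R_n$ is continuous, concave and homogeneous of degree one;
\item[(A2)] $R_n(\ev_{\{n\}})>0$;
\item[(A3)] $R_n(\bb+t\ev_T)\ge R_n(\bb+t\ev_S)$ whenever $n\in T\subseteq S$ and
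$t\ge0$.
\end{enumerate}
Assumption (A3) says that removing interferers does no harm. The \emph{gain} of a
player and the \emph{Nash welfare} are
\[
G_n(\bb)=\frac{R_n(\bb)}{R_n(\bb^0)},\qquad
W(\bb)=\Big(\prod_{n}G_n(\bb)\Big)^{1/N}.
\]
By (A1) and (A3), no gain exceeds $N$.

A \emph{type} of player $n$ is a vector $\mu_n=(\mu_{nS})_{S\in\Pp_n}\ge0$ with
$\mu_{n\{n\}}>0$ and $\mu_{nT}\ge\mu_{nS}$ for $T\subseteq S$. The linear rate
functions are those of the form $\mu_n\cdot\bb=\sum_{S\in\Pp_n}\mu_{nS}b_S$. We
call $R_n$ \emph{polyhedral} if $R_n(\bb)=\min_{\mu_n\in D_n}\mu_n\cdot\bb$, where
$D_n$ is the convex hull of finitely many types.

\begin{mylem}\label{lem:poly}
On the set of patterns, every rate function satisfying (A1)--(A3) is a uniform
limit of polyhedral ones.
\end{mylem}
\begin{IEEEproof}
See Appendix~A.
\end{IEEEproof}

\section{Problem formulation}
\label{sec:form}
\subsection{Instantaneous reciprocity}
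Throughout, we associate to $\bb$ the variables $x_S=Nb_S/|S|$. The set $\Ff$ of
\emph{reciprocal} patterns~\cite{Hailu16} is given by $\bb\ge0$ and
\begin{equation}\label{eq:rec}
\sum_{S\in\Pp_n}\frac{b_S}{|S|}=\frac1N,\quad\text{that is,}\quad
\sum_{S\in\Pp_n}x_S=1,\qquad\text{for all }n\in\Nn .
\end{equation}
These equations imply $\sum_Sb_S=1$. For a linear rate with $\mu_{n\{n\}}=1$ we have
\begin{equation}\label{eq:gain}
G_n(\bb)=\sum_{S\in\Pp_n}x_S\,|S|\,\mu_{nS}.
\end{equation}
A pattern is \emph{individually rational} if $G_n(\bb)\ge1$ for all $n$.

\subsection{The bidding game}
In the game of~\cite{Hailu16}, player $n$ bids numbers $a_{nS}\ge0$, $S\in\Pp_n$,
with $\sum_Sa_{nS}/|S|=1/N$. The outcome maximizes $\|\bb-\bb^0\|_1$ over those
$\bb\in\Ff$ for which $b_S$ lies between $b_S^0$ and $a_{nS}$ for all $S$ and all
$n\in S$. Ties may be broken arbitrarily.

\subsection{General protocols}
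Consider any game with outcomes in $\Ff$, possibly sequential and randomized, in
which every type with strictly positive entries has a dominant strategy. Playing
these strategies maps each profile $\mu=(\mu_n)_{n\in\Nn}$ of positive types to
an expected pattern $\bb(\mu)\in\Ff$. We call any such map into $\Ff$ a
\emph{protocol}. Since one type can imitate another, the protocol of the game is
\emph{truthful}:
\[
\mu_n\cdot\bb(\mu)\ge\mu_n\cdot\bb(\mu_n',\mu_{-n})
\qquad\text{for all } n,\ \mu,\ \mu_n'.
\]
A protocol is individually rational if $\bb(\mu)$ is so for every $\mu$. No
continuity or measurability is assumed.

We also consider two optional properties. A protocol \emph{respects vetoes} if
$b_S(\mu)>0$ implies $|S|\mu_{nS}\ge\mu_{n\{n\}}$ for all $n\in S$, so that nobody
takes part in an agreement that is worse for her than private use. It is
\emph{collusion-proof} if no two players can misreport so that one of them is
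better off and neither is worse off.

\section{Price of reciprocity}
\label{sec:e}
We begin with the loss that~\eqref{eq:rec} causes to a scheduler with full
information.

\begin{mythe}\label{thm:e}
Under (A1)--(A3), every pattern $\bb'$ satisfies
$W(\bb')\le e\cdot\max_{\bb\in\Ff}W(\bb)$. No constant smaller than $e$ is valid
for all $N$, even for linear rates.
\end{mythe}
\begin{IEEEproof}
\emph{Linear rates.} Let $\bb^*$ maximize $\sum_n\ln R_n$ over all patterns, and
put $p_{nS}=\mu_{nS}/(NR_n(\bb^*))$. Then
\begin{equation}\label{eq:prices}
\sum_{S\in\Pp_n}b^*_Sp_{nS}=\frac1N\ \text{ for all }n,\qquad
\sum_{n\in S}p_{nS}=1\ \text{ if }b^*_S>0 .
\end{equation}
The first identity holds by definition. By optimality, the second sum has the same
value for all $S$ in the support of $\bb^*$, and summing the first identity over
$n$ shows that this value is one.

For $S$ in the support, let $S(t)=\{n\in S:p_{nS}>t\}$, and define
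\[
\bb=\sum_Sb^*_S\int_0^1|S(t)|\,\ev_{S(t)}\,dt,
\]
where empty sets contribute nothing. Player $n$ belongs to $S(t)$ for $t<p_{nS}$,
so $\bb\in\Ff$ by~\eqref{eq:prices}. Put
\[
z_{nS}=\int_0^{p_{nS}}|S(t)|\,dt=\sum_{m\in S}\min(p_{nS},p_{mS}).
\]
Since $S(t)\subseteq S$, we have
$R_n(\bb)/R_n(\bb^*)\ge\sum_SNb^*_Sp_{nS}z_{nS}$. The weights $Nb^*_Sp_{nS}$ sum to
one. Omitting the terms of weight zero, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\ln\frac{W(\bb)}{W(\bb^*)}\ge\sum_Sb^*_S\sum_{n\in S}p_{nS}\ln z_{nS}.
\end{equation}
Fix $S$, list its positive prices as $p_1\le p_2\le\cdots$, and put
$P_j=p_1+\dots+p_j$. Then $z_j\ge P_j$, so
$p_j\ln z_j\ge\int_{P_{j-1}}^{P_j}\ln t\,dt$. Each inner sum in~\eqref{eq:jensen}
is therefore at least $\int_0^1\ln t\,dt=-1$.

\emph{General rates.} By Lemma~\ref{lem:poly}, it suffices to treat polyhedral
rates. Let $\hat\bb$ maximize $\sum_n\ln R_n$ on $\Ff$. The first-order condition
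provides $\mu_n\in D_n$ with $\mu_n\cdot\hat\bb=R_n(\hat\bb)$ and
$\sum_n\mu_n\cdot(\bb-\hat\bb)/R_n(\hat\bb)\le0$ for all $\bb\in\Ff$. Hence
$\hat\bb$ is optimal on $\Ff$ for the linear rates $\mu_n$ as well. The linear case
gives
\[
\prod_nR_n(\bb')\le\prod_n\mu_n\cdot\bb'\le e^N\prod_nR_n(\hat\bb).
\]

\emph{Tightness.} Let $K,M\ge2$, and take $K$ classes of $M^K$ players each. Divide
class $i\in\{1,\dots,K\}$ into teams of size $M^i$. Call $S$ clean if it meets at
most one team of each class. Let $\mu_{nS}=1$ for clean sets, and $\mu_{nS}=0$
otherwise. The pattern $\bb'$ that is uniform on the unions of one team per class
gives rate $M^{i-K}$ in class $i$.

A clean set with $s_i$ members in class $i$ has at most $2M^{i-1}$ members in lower
classes. The fraction of its members in classes $i,\dots,K$ is thus at least
$s_i/(s_i+2M^{i-1})\ge s_i/(M^i(1+2/M))$. For $\bb\in\Ff$, sum~\eqref{eq:rec} over
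these classes. It follows that the average of $R_n(\bb)/R_n(\bb')$ over class $i$ is
\[
\sum_{S\text{ clean}}b_S\frac{s_i}{M^i}\le\Big(1+\frac2M\Big)\frac{K-i+1}{K}.
\]
By the inequality of arithmetic and geometric means,
$W(\bb)/W(\bb')\le(1+2/M)(K!)^{1/K}/K$. This tends to $1/e$ as $K,M\to\infty$.
\end{IEEEproof}

\section{Existence of a near-optimal equilibrium point}
\label{sec:H}
The pattern of Theorem~\ref{thm:e} may leave some players below their default
rate. Individual rationality raises the loss to a logarithm. Requiring an
equilibrium of the bidding game adds nothing to this, asymptotically and in the
worst case.

\begin{mythe}\label{thm:H}
Under (A1)--(A3), the bidding game has a pure Nash equilibrium whose outcome $\bb$
is individually rational and satisfies
\begin{equation}\label{eq:PF}
\frac1N\sum_n\frac{R_n(\bb')}{R_n(\bb)}\le H_N
\end{equation}
for every pattern $\bb'$, reciprocal or not. In particular,
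$W(\bb')\le H_NW(\bb)$.

For each $N$, no constant smaller than $H_N$ can be guaranteed in~\eqref{eq:PF} by
individually rational patterns in $\Ff$. Moreover, there are linear rates for which
$\bb^0$ is the only such pattern, while some pattern gives every player a gain of
at least $(1-o(1))\ln N$.
\end{mythe}
\begin{IEEEproof}
Call $\mathbf c\in\Ff$ a \emph{retreat} from $\bb\in\Ff$ if $c_S\le b_S$ whenever
$|S|\ge2$. We construct $\bb\in\Ff$ that satisfies~\eqref{eq:PF}, and from which no
retreat raises the rate of any player. This suffices. Indeed, $\bb^0$ is a retreat,
so $\bb$ is individually rational. If all players bid $a_{nS}=b_S$, the unique
outcome is $\bb$. If one player deviates, every set with $|S|\ge2$ still has a
member bidding $b_S$, so the outcome is a retreat.

\emph{Construction.} First let the rates be polyhedral, and let $B$ exceed $N$ times
every entry of every type in $\bigcup_nD_n$. Consider points with coordinates
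$x_S\in[0,2]$, $\beta_n\in[0,B]$ and $\mu_n\in D_n$, and put
\[
\delta_S=\min_{n\in S}\big(|S|\mu_{nS}-\beta_n\big),\qquad
\lambda_n=\sum_{S\in\Pp_n}x_S .
\]
Map such a point to the set of all points $(x',\beta',\mu')$ where $x_S'$ maximizes
$x'_S\delta_S$, $\beta_n'$ maximizes $\beta'_n(\lambda_n-1)$, and $\mu_n'$ minimizes
$\sum_S|S|\mu'_{nS}x_S$. This correspondence on a compact convex set has a closed
graph and non-empty convex values. It has a fixed point by Kakutani's
theorem~\cite{Kakutani}.

At the fixed point, $\lambda_n>1$ would give $\beta_n=B$, and hence $x_S=0$ on
$\Pp_n$. Similarly, $\lambda_n<1$ would give $\beta_n=0$, and hence $x_{\{n\}}=2$.
Thus $\lambda_n=1$, and $b_S=|S|x_S/N$ defines a pattern in $\Ff$ with
$R_n(\bb)=\mu_n\cdot\bb$. Since $x_S<2$, we have $\delta_S\le0$ for all $S$, with
equality if $x_S>0$. Consequently,
\begin{equation}\label{eq:thr}
|S|\mu_{nS}\ge\beta_n\ge\mu_{n\{n\}}>0\ \text{ if }x_S>0\text{ and }n\in S,
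\qquad\text{and}\qquad NR_n(\bb)\ge\beta_n .
\end{equation}
For a retreat $\mathbf c$, equations~\eqref{eq:rec} and~\eqref{eq:thr} give
\[
R_n(\mathbf c)-R_n(\bb)\le\mu_n\cdot(\mathbf c-\bb)
=\sum_{S\in\Pp_n,\,|S|\ge2}\frac{c_S-b_S}{|S|}\big(|S|\mu_{nS}-\mu_{n\{n\}}\big)\le0 .
\]

\emph{Efficiency.} Fix $S$. Since $\delta_T\le0$, every non-empty $T\subseteq S$ has
a member $n$ with $\mu_{nS}\le\mu_{nT}\le\beta_n/|T|$. Starting from $T=S$ and
removing such members one at a time, we get
$\sum_{n\in S}\mu_{nS}/\beta_n\le H_{|S|}$. Hence
\[
\frac1N\sum_n\frac{R_n(\bb')}{R_n(\bb)}\le\sum_n\frac{\mu_n\cdot\bb'}{\beta_n}
\le\sum_Sb'_SH_{|S|}\le H_N .
\]

For general rates, apply this to the approximations of Lemma~\ref{lem:poly}, and
pass to a subsequence along which the patterns $\bb^{(i)}$ converge to some $\bb$.
Individual rationality keeps the denominators away from zero, so~\eqref{eq:PF} holds
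in the limit. A retreat $\mathbf c$ from $\bb$ is the limit of the retreats from
$\bb^{(i)}$ with non-singleton coordinates $\min(c_S,b^{(i)}_S)$. It therefore
benefits no player.

\emph{Tightness.} Give each player a positive integer rank $j(n)$, and let
$0<\epsilon<1$. Put $\mu_{n\{n\}}=1$. For $|S|\ge2$, put $\mu_{nS}=(1-\epsilon)/j(n)$
if the ranks in $S$ are distinct, and $\mu_{nS}=0$ otherwise. Suppose that
$\bb\in\Ff$ differs from $\bb^0$. Among the members of non-singleton sets with
$b_S>0$, let $n$ have the highest rank. Each such set containing $n$ has
$\mu_{nS}=0$ or $|S|\le j(n)$, so $|S|\mu_{nS}<1$. Then $G_n(\bb)<1$
by~\eqref{eq:gain}. Thus $\bb^0$ is the only individually rational pattern in $\Ff$.

If the ranks are $1,\dots,N$ and $\bb'=\ev_{\Nn}$, the left side of~\eqref{eq:PF} is
$(1-\epsilon)H_N$. For the last claim, let $M$ be the least integer with
$\sum_{j\le M}\lfloor M/j\rfloor\ge N$. This sum is $M\ln M+O(M)$, so
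$N/M=(1-o(1))\ln N$. Give rank $j$ to at most $M/j$ players, and let $\bb'$ be
uniform on the sets with one player of each occupied rank. Every rate is then at
least $(1-\epsilon)/M$, while the default rates are $1/N$. Take $\epsilon=1/N$.
\end{IEEEproof}

Greedy bidding need not find such an equilibrium. Let $N\ge4$ be even. Put
$\mu_{nS}=0$ if $S$ contains $n+1$ (modulo $N$), and $\mu_{nS}=1$ otherwise. The
greedy bid of $n$ is concentrated on $\Nn\setminus\{n+1\}$. No set receives two
positive bids, so Algorithm~1 of~\cite{Hailu16} stays at $\bb^0$. Sharing among the
even players and among the odd players gives everyone a gain of $N/2$.

\section{Protocols with dominant strategies}
\label{sec:ds}
The equilibrium bids of Theorem~\ref{thm:H} depend on the rate functions of all
players. We now show that no truthful and individually rational protocol has
similar efficiency. The starting point is that reciprocity makes the \emph{neutral}
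type $\mu_{nS}=1/|S|$ indifferent between all patterns in $\Ff$. Small perturbations
of this type realize arbitrary linear preferences over agreements, in spite of (A3).

\begin{mylem}\label{lem:quota}
Consider a truthful and individually rational protocol. Fix two distinct players
$n,m$ and the reports of all others, and let $\Jj=\Pp_n\cap\Pp_m$. For $S\in\Jj$, let
$q_S$ be the supremum of $x_S$ over all reports of $n$ and $m$. Then
$\sum_{S\in\Jj}q_S\le1$.
\end{mylem}
\begin{IEEEproof}
For $w\in[-1,1]^{\Jj}$, extended by zero outside $\Jj$, and for $i\in\{n,m\}$, let
\begin{equation}\label{eq:near}
\mu^w_{iS}=\frac1{|S|}\Big(1+\frac{w_S}{2N}\Big).
\end{equation}
This is a positive type, because $(1-\frac1{2N})/t\ge(1+\frac1{2N})/(t+1)$ for
$t\le N-1$. By~\eqref{eq:gain}, its gain on $\Ff$ is
$1+\frac1{2N}\sum_{S\in\Jj}w_Sx_S$.

For $\mathcal A\subseteq\Jj$, write $x(\mathcal A)=\sum_{S\in\mathcal A}x_S$, and let
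$\sigma(\mathcal A)$ be its supremum over all reports of $n$ and $m$. We have
$\sigma(\Jj)\le1$ by~\eqref{eq:rec}. It thus suffices to prove, for disjoint
$\mathcal A,\mathcal B\subseteq\Jj$, that
\begin{equation}\label{eq:super}
\sigma(\mathcal A)+\sigma(\mathcal B)\le\sigma(\mathcal A\cup\mathcal B).
\end{equation}
Identify an angle $\theta$ with the type~\eqref{eq:near} where $w=\cos\theta$ on
$\mathcal A$, $w=\sin\theta$ on $\mathcal B$, and $w=0$ elsewhere. Let
$X(\theta,\phi)$ be the vector $(x(\mathcal A),x(\mathcal B))$ when $n$ reports
$\theta$ and $m$ reports $\phi$. It is non-negative and has norm at most one. With
$\uu(\theta)=(\cos\theta,\sin\theta)$, truthfulness and individual rationality say
that
\begin{align*}
U(\theta,\phi)&:=\uu(\theta)\cdot X(\theta,\phi)
=\max_{\theta'}\uu(\theta)\cdot X(\theta',\phi)\ge0,\\
V(\theta,\phi)&:=\uu(\phi)\cdot X(\theta,\phi)
=\max_{\phi'}\uu(\phi)\cdot X(\theta,\phi')\ge0 .
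\end{align*}

\emph{Step 1: regularity.} For fixed $\phi$, the function $U$ is Lipschitz in
$\theta$. It dominates $\theta'\mapsto\uu(\theta')\cdot X(\theta,\phi)$, with equality
at $\theta'=\theta$. Therefore
\begin{equation}\label{eq:env}
\partial_\theta U=\uu'(\theta)\cdot X\qquad\text{for almost every }\theta .
\end{equation}
Hence $X=U\uu+(\partial_\theta U)\uu'$ for almost every $\theta$, and $X$ is Lebesgue
measurable in $\theta$. In the same way it is measurable in $\phi$ for each $\theta$.
Each of $U$ and $V$ is thus continuous in one variable and measurable in the other,
and so is jointly measurable. On the strip $\Sigma=\{0<\phi-\theta<\pi\}$, the vectors
$\uu(\theta)$ and $\uu(\phi)$ form a basis. Consequently $X$ is jointly measurable on
$\Sigma$, and we may differentiate it there as a distribution.

\emph{Step 2: separability.} By~\eqref{eq:env}, Fubini's theorem and the product rule,
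$\uu(\theta)\cdot\partial_\theta X=0$ on $\Sigma$. Likewise
$\uu(\phi)\cdot\partial_\phi X=0$. Differentiate the first identity in $\phi$ and the
second in $\theta$. The mixed derivative of $X$ is then orthogonal to both basis
vectors, so
\begin{equation}\label{eq:mixed}
\partial_\theta\partial_\phi X=0\qquad\text{on }\Sigma .
\end{equation}

\emph{Step 3: constancy.} Let $0<s<t<\pi/2$. The rectangle $(s,t)\times(t,s+\pi)$ lies
in $\Sigma$, and on it $\partial_\theta X$ is independent of $\phi$ by~\eqref{eq:mixed}.
For $\pi<\phi<s+\pi$, both coordinates of $\uu(\phi)$ are negative, so $V\ge0$ forces
$X=0$. Hence $\partial_\theta X=0$ on the whole rectangle. Similarly, $U\ge0$ forces
$X=0$ for $t-\pi<\theta<-\pi/2$, and hence $\partial_\phi X=0$ on
$(t-\pi,s)\times(s,t)$. Each of these two families of rectangles covers the triangle
$\Delta=\{0<\theta<\phi<\pi/2\}$. Thus $X$ equals a constant $Z=(Z_1,Z_2)$ almost
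everywhere on $\Delta$. In particular, $Z_1+Z_2\le\sigma(\mathcal A\cup\mathcal B)$.

\emph{Step 4: arbitrary reports.} Let $Y=(x(\mathcal A),x(\mathcal B))$ arise from any
reports of $n$ and $m$, and let $Y'$ arise when only $n$ changes her report to
$\theta$. Truthfulness for $m$, and then for $n$, gives
\[
\uu(\phi)\cdot X(\theta,\phi)\ge\uu(\phi)\cdot Y'
\ge\uu(\theta)\cdot Y'-|\theta-\phi|\ge\uu(\theta)\cdot Y-|\theta-\phi| .
\]
Let $(\theta,\phi)$ tend to $(0,0)$, and then to $(\pi/2,\pi/2)$, through points of
$\Delta$ where $X=Z$. We obtain $Z_1\ge Y_1$ and $Z_2\ge Y_2$. Hence
$Z_1\ge\sigma(\mathcal A)$ and $Z_2\ge\sigma(\mathcal B)$, which
proves~\eqref{eq:super}.
\end{IEEEproof}

The quotas $q_S$ may depend arbitrarily on the reports of the other players. To
obtain a lower bound from them, we use independent types, so that those reports reveal
nothing about the agreements that suit $n$ and $m$.

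\begin{mythe}\label{thm:ds}
There is an absolute constant $C$ such that the following holds for all sufficiently
large $N$. For every truthful and individually rational protocol, there is a profile
$\mu$ of positive types at which
\[
\bar G:=\frac1N\sum_nG_n(\bb(\mu))\le C\ln N,
\]
although some pattern in $\Ff$ gives every player a gain of at least $k$. Here
\begin{enumerate}
\item[(a)] $k=\lfloor N^{1/3}\rfloor$ in general;
\item[(b)] $k=\lfloor\sqrt{N/\ln N}\rfloor$ if the protocol respects vetoes;
\item[(c)] $k=N/3$ if the protocol is collusion-proof.
\end{enumerate}
In particular, $\max_{\bb\in\Ff}W(\bb)\ge k\,W(\bb(\mu))/(C\ln N)$.
\end{mythe}
\begin{IEEEproof}
In each case we specify at random which sets in $\Pp_n$ \emph{satisfy} player $n$.
These include $\{n\}$, and are closed under taking subsets containing $n$. We put
$\mu_{nS}=1$ if $S$ satisfies $n$, and $\mu_{nS}=1/(2N)$ otherwise. Let $h_S$ be the
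number of members that $S$ satisfies. For every $d\ge1$,
\begin{equation}\label{eq:mean}
\bar G=\sum_Sb_S\sum_{n\in S}\mu_{nS}
\le\frac12+d+\frac1N\sum_{S:\,h_S>d}x_S|S|h_S .
\end{equation}
We show that $\mathbb E\bar G=O(\ln N)$, and that the required pattern in $\Ff$ exists
with probability at least $1/2$. Conditioning on the latter event at most doubles the
expectation, which gives the profile. The last assertion then follows from
$W\le\bar G$.

\emph{The instance for (a) and (b).} Let $L=\lfloor N/(6k)\rfloor\ge N/(7k)$ and
$d=\lceil2\log_2N\rceil+2$. Fix binary words $c_n\in\{0,1\}^L$, $n\in\Nn$, such that
\begin{enumerate}
\item[(i)] in each position, each symbol occurs in at least $N/3$ words;
\item[(ii)] the words of any $d$ players all agree in fewer than $d$ positions.
\end{enumerate}
Such words exist. For independent uniform words, (i) fails with probability at most
$2Le^{-N/18}$ by Hoeffding's inequality, and (ii) fails with probability at most
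$N^dL^d2^{-(d-1)d}\le2^{-d}$.

Each player now draws an independent uniform label $\ell_n\in\{1,\dots,L\}$. A set
$S\in\Pp_n$ satisfies $n$ if $|S|\le k$ and the words of all its members agree in
position $\ell_n$.

Divide the players into $2L$ teams according to the pair $(\ell_n,c_n(\ell_n))$. By (i),
the size of each team is binomial with mean at least $N/(3L)\ge2k$. By the Chernoff
bound, all teams have at least $k$ members with probability at least
$1-2Le^{-k/4}\ge1/2$. In that event, put $x_S=1/\binom{t-1}{k-1}$ on every $k$-element
subset of each team of size $t$. These sets satisfy all their members. This defines a
pattern in $\Ff$ in which every gain is $k$.

\emph{The outcome of the protocol.} Fix $n\ne m$, and condition on all other labels.
This fixes the quotas of Lemma~\ref{lem:quota}. By (ii), a set of size at least $d$
satisfies both $n$ and $m$ with conditional probability at most $(d/L)^2$. Since
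$x_S\le q_S$ for all values of $\ell_n$ and $\ell_m$,
\[
\mathbb E\sum_{S\ni n,m;\ |S|\ge d}x_S\,\mathbf 1[S\text{ satisfies }n\text{ and }m]
\le(d/L)^2 .
\]
Summing over ordered pairs gives
\begin{equation}\label{eq:pairs}
\mathbb E\sum_{S:\,h_S>d}x_Sh_S(h_S-1)\le(Nd/L)^2\le49k^2d^2 .
\end{equation}
If $h_S>d$, then $|S|\le k$ and $h_S-1\ge d$. By~\eqref{eq:mean} and~\eqref{eq:pairs},
\[
\mathbb E\bar G\le\tfrac12+d+49k^3d/N,
\]
which proves (a). Suppose next that vetoes are respected. As $|S|/(2N)<1$, a set with
$x_S>0$ must satisfy all its members. Then $|S|=h_S\le2(h_S-1)$ in~\eqref{eq:mean}, so
\[
\mathbb E\bar G\le\tfrac12+d+98k^2d^2/N,
\]
which proves (b).

\emph{Part (c).} For $|S|\ge2$, let $\bar q_S$ be the supremum of $x_S$ over all
profiles. Fix $n\in S$, and let $\tau$ be her type~\eqref{eq:near} with $w=\ev_S$. Its
gain is a strictly increasing function of $x_S$ alone. Start from any profile, and
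replace the type of $n$ by $\tau$. By truthfulness, $x_S$ does not decrease. Then make
the other players neutral, one at a time. Again $x_S$ does not decrease, since otherwise
the newly neutral player could help $n$, at no cost to herself, by reporting her previous
type.

Thus $\bar q_S$ is attained with all players other than $n$ neutral. Apply
Lemma~\ref{lem:quota} with all players other than $n,m$ neutral. It gives
$\sum_{S\ni n,m}\bar q_S\le1$ for every pair, and hence
\[
\sum_{|S|\ge2}\bar q_S|S|^2\le2\sum_{|S|\ge2}\bar q_S|S|(|S|-1)\le2N^2 .
\]
Assign the players independently and uniformly to two camps, and let $S\in\Pp_n$ satisfy
$n$ if it lies within her camp. With probability at least $1/2$, both camps have at least
$N/3$ members. Setting $x_S=1$ on each camp then gives all players a gain of at least
$N/3$. Now take $d=\lceil\log_2N\rceil$. A set with $|S|>d$ lies within a camp with
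probability at most $2^{-d}\le1/N$, and otherwise $h_S=0$. So~\eqref{eq:mean} gives
$\mathbb E\bar G\le\frac12+d+2$.
\end{IEEEproof}

\section{Applications: inter-operator spectrum sharing}
\label{sec:app}
In the application of~\cite{Hailu16}, operator $n$ has $U_n\ge1$ users. User $u$ has a
positive spectral efficiency $\eta_{uS}=\log_2(1+\mathrm{SINR}_{uS})$ when the operators
in $S$ transmit. Each transmitter divides $b_S$ into parts $w_{uS}$ among its users, who
get the rates $r_u=\sum_Sw_{uS}\eta_{uS}$. The utility $g_n(\bb)$ is the maximum of
$\sum_uf(r_u)$ over these divisions. For $\alpha$-fair scheduling~\cite{Mo},
$f(r)=r^{1-\alpha}/(1-\alpha)$, with $f=\ln$ when $\alpha=1$.

\begin{mypro}
For every $\alpha\ge0$ we have $g_n=U_nf(R_n)$, where $R_n$ satisfies (A1)--(A3). For
$\alpha=0$, every positive type is the rate function of an operator with one transmitter,
$2^{N-1}$ users and suitable channel gains.
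\end{mypro}
\begin{IEEEproof}
Let $R_n(\bb)$ be the largest achievable power mean, of order $1-\alpha$, of the user
rates. This mean is continuous, non-decreasing, concave and homogeneous. The constraints
on $(\bb,w)$ define a convex cone, so $R_n$ is concave and homogeneous. It is continuous
because it is a maximum over the compact set of proportions in which each $b_S$ can be
divided. Equal division gives (A2). Moving resource from $S$ to $T\subseteq S$, while
keeping its division, lowers no user's SINR. This gives (A3).

For $\alpha=0$ and one transmitter, $R_n(\bb)=U_n^{-1}\sum_Sb_S\max_u\eta_{uS}$. Take one
user for each $T\in\Pp_n$, with interference-free efficiency $U_n\mu_{nT}$. Let the other
members of $T$ cause no interference to this user. Let each player outside $T$ interfere
strongly enough to push the efficiency below $U_n\min_S\mu_{nS}$. Then
$\max_u\eta_{uS}=U_n\max_{T\supseteq S}\mu_{nT}=U_n\mu_{nS}$.
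\end{IEEEproof}

The upper bounds of Theorems~\ref{thm:e} and~\ref{thm:H} therefore hold for all channels,
even if the operators use different values of $\alpha$. If all use $\alpha=1$ and have
equally many users, then $W$ is proportional to the geometric mean of the user rates. In
that case Theorem~\ref{thm:e} bounds the gap between the centralized schedulers CS-SR and
CS-LR of~\cite{Hailu16} by $e$. Theorem~\ref{thm:ds} applies to every individually rational
reciprocal scheme that has dominant strategies for sum-rate operators with arbitrary users
and channels.

\section{Conclusion}
\label{sec:con}
We have determined the asymptotic worst-case cost of instantaneous reciprocity under mutual
renting. It is a factor $e$ for a centralized scheduler, and a factor $\ln N$ when
participation is voluntary, and an equilibrium of the bidding game attains the latter. With
dominant strategies for all positive linear rates, voluntary sharing loses a polynomial
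factor.

The optimal loss of a general truthful and individually rational protocol remains open,
between $\Omega(N^{1/3}/\log N)$ and $N$. Our lower bound uses the equality
in~\eqref{eq:rec} and a rich set of types. It does not cover protocols that leave spectrum
idle, or that are truthful only for operators with few users. The proof of
Theorem~\ref{thm:H} uses a fixed point, and we do not have a bidding process that converges
to it.

\section*{Appendix A: Proof of Lemma~\ref{lem:poly}}
\begin{IEEEproof}
We work in the coordinates $\Pp_n$. Let $\mu$ be a supergradient of $R_n$ at a strictly
positive vector $\mathbf c$. The supergradient inequality at $0$ and at $2\mathbf c$ gives
$\mu\cdot\mathbf c=R_n(\mathbf c)$. Hence $\mu\cdot\bb\ge R_n(\bb)$ for all $\bb\ge0$. In
particular, $\mu\ge0$ and $\mu_{\{n\}}>0$. For $n\in T\subseteq S$ and small $t>0$, (A3)
gives
\[
R_n(\mathbf c)\le R_n(\mathbf c+t\ev_T-t\ev_S)\le R_n(\mathbf c)+t(\mu_T-\mu_S).
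\]
Thus $\mu$ is a type.

Given $\epsilon>0$ and a pattern $\bb$, take a supergradient $\mu$ at $\bb+t\mathbf 1$. For
small $t>0$, continuity gives $\mu\cdot\bb\le R_n(\bb+t\mathbf 1)<R_n(\bb)+\epsilon$. The
inequality $\mu\cdot\bb'<R_n(\bb')+\epsilon$ then holds for all $\bb'$ in a neighborhood of
$\bb$. Finitely many such neighborhoods cover the set of patterns. If $D_n$ is the convex
hull of the corresponding types, then
$R_n(\bb)\le\min_{\mu\in D_n}\mu\cdot\bb\le R_n(\bb)+\epsilon$ for all patterns.
\end{IEEEproof}

\end{document}
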